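# Multi-Agent On-Line Extremum Seeking in Growing Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of agents uses noisy point measurements to occupy the highest points of a field $\phi_k=A^k\theta$, where $A$ is known and $\theta$ is not. Existing regret bounds for this problem require the field to stay bounded. This paper asks which growing fields can still be tracked, and answers in terms of the spectrum of $A$. For non-negative matrices, the worst-case regret over $K$ steps is $\widetilde\Theta(\sqrt K)$ under linear growth, $\widetilde\Theta(K^{2/3})$ under quadratic growth and $\widetilde\Theta(K^{6/5})$ under cubic growth. Exponential growth can be easier. A single rate costs $\Theta(\sqrt K)$, or $\Theta(K/\log K)$ over a persistent background. Two rates $\chi_1,\chi_2$ cost $\exp(K\chi_1\chi_2/(\chi_1+\chi_2))$, up to polynomial factors. We obtain a necessary and sufficient spectral condition for sub-linear regret that covers all non-negative and all rational matrices, and show that it fails for some real matrices.

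## I. Introduction

Spills, fires and outbreaks are monitored because they grow. Growth helps a team that seeks the peaks of such a field, since the signal rises above the sensor noise. It also hurts, since inspecting a low site becomes ever more expensive while old estimation errors are amplified. This paper determines the outcome of that competition for linear dynamics.

Du, Qian, Claudel and Sun [1] formulated multi-agent extremum seeking as a bandit problem with known dynamics and an unknown initial state. They combine a Kalman filter with a site-wise confidence bound, the D-UCB, and prove regret $O(\sqrt K\log K)$. Their Assumption 1 bounds all state propagation matrices from above and below, and their sequel on disturbances [2] keeps it. For a constant matrix, it means that $A$ is diagonalizable with all eigenvalues on the unit circle. It therefore excludes even a steady leak into a closed basin.

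Neighboring models do not settle the question. Gornet, Mo and Sinopoli [3] study known linear systems with process noise, for which they prove linear lower bounds on regret. Smooth non-stationary bandits [4] have bounded means. The standard analysis of linear bandits [5] charges poorly predicted steps the full reward range, which here is the size of the field.

Our results are summarized below. Roughly, $u$ counts the different exponentially growing modes, and $\nu$ is the size of the largest Jordan block on the unit circle.

| Spectrum | Regret |
|---|---|
| $u=0,\ \nu\in\{1,2\}$ | $\widetilde\Theta(\sqrt K)$ |
| $u=0,\ \nu=m+1\ge3$, $A$ non-negative | $\widetilde\Theta(K^{m(m-1)/(2m-1)})$ |
| $u=1,\ \nu=0$ | $\Theta(\sqrt K)$ |
| $u=1,\ \nu\ge1$ | $\Theta(K^\nu/\log K)$ |
| $u\ge2$ | $\exp\big(\frac{\chi_1\chi_2}{\chi_1+\chi_2}K+O(\log K)\big)$ |

The upper bounds hold for every such $A$. The lower bounds hold whenever the environment consists of a few separate regions, each governed by $A$. Some condition of this kind is needed, since a team as large as the environment has no regret.

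Several ingredients are borrowed. Site-wise confidence bounds appear in [1], [6], and measuring uncertain sites among the plausible maximizers appears in [7]. We also use successive accepts and rejects [8], norming sets [9], and the unvisited-window argument of [10]. Eigenvalues whose ratio is a root of unity play a special role here, as they do in intermittent Kalman filtering [11]. The main new step is Proposition 1: a site that is competitive now must have been cheap to inspect at enough earlier times to predict its value.

Section II sets up the problem. Section III gives the algorithms and theorems, Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

## II. Problem Statement

### A. Extremum Seeking without a Bound on the State

Let $\mathcal S=\{1,\dots,N\}$ be the set of sites, and let $\|\cdot\|$ denote the maximum norm. The field is $\phi_k=A^k\theta$. At each step $k=1,\dots,K$, a team of $I\le N$ agents occupies a set $P_k$ of $I$ distinct sites. For each $s\in P_k$ it obtains a measurement $z_k(s)$, which all agents share.

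**Assumption 1.** The matrix $A\in\mathbb R^{N\times N}$ is known and invertible, $K$ is known, and $\|\theta\|\le1$. The errors $z_k(s)-\phi_k(s)$ are independent standard Gaussians.

The regret at step $k$ and the minimax regret are
$$r_k=\max_{|P|=I}\sum_{s\in P}\phi_k(s)-\sum_{s\in P_k}\phi_k(s),\qquad \mathcal R_K(A)=\inf_{\text{policies}}\ \sup_{\|\theta\|\le1}\ \mathbb E\sum_{k=1}^Kr_k .$$
Policies may be randomized. We write $A^{[n]}$ for the block-diagonal matrix with $n$ copies of $A$, where $n\ge2I+2$ is fixed.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $A,I,n$, and $K$ is assumed large. A tilde hides powers of $\log K$. The letter $\eta$ denotes a sufficiently small positive constant, and $v^{(j)}$ is the $j$-th largest entry of a vector $v$.

### B. Spectral Data of the Environment

Consider all roots of unity of the form $\lambda/\lambda'$ or $\lambda/|\lambda|$, where $\lambda,\lambda'$ are eigenvalues of $A$. Let $q$ be the least common multiple of their orders. List the roots $\zeta_1,\zeta_2,\dots$ of the *minimal* polynomial of $A^q$, with multiplicity, in order of decreasing modulus. Define
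$$\chi_j=q^{-1}\log|\zeta_j|,\qquad \rho=e^{\chi_1},\qquad u=\#\{j:\chi_j>0\},$$
with $\chi_2=-\infty$ if there is only one root. Let $\nu$ be the size of the largest Jordan block of $A$ with an eigenvalue of modulus one, and let $\nu=0$ if there is none.

Suppose that $\nu\ge1$, and let $e^{\mathrm i\omega_1},\dots,e^{\mathrm i\omega_p}$ be the eigenvalues of modulus one. The closure of $\{j\omega:j\ge1\}$ in $(\mathbb R/2\pi\mathbb Z)^p$ is a compact group $\mathbb G$. The covering radius
$$\delta(\ell)=\max_{\alpha\in\mathbb G}\ \min_{1\le j\le\ell}\operatorname{dist}(\alpha,j\omega)$$
tends to zero. We call $\kappa\in[0,1]$ a *recurrence exponent* if $\delta(\ell)\lesssim\ell^{-\kappa}$.

**Remark 1.** The value $\kappa=0$ is always allowed. The value $\kappa=1$ is allowed when the $e^{\mathrm i\omega_a}$ are roots of unity. By the Perron–Frobenius theorem, this includes every non-negative matrix of spectral radius one. All these data are the same for $A$ and $A^{[n]}$, so the upper bounds below also apply to $A^{[n]}$.

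## III. On-Line Algorithms for Growing Environments

### A. Polynomial Growth: D-UCB with Scouting

Let $u=0$ and $\nu=m+1\ge1$, so that $\|A^k\|\asymp k^m$. Put
$$\gamma(m,\kappa)=\frac{m(m-\kappa)}{2m-\kappa}\quad(m\ge1),\qquad\gamma(0,\kappa)=0 .$$
Informally, a site that will matter at step $K$ can be inspected around step $t$ at cost $t^{m-\kappa}$. Extrapolating from that time leaves an error $(K/t)^m$. The two are equal at $K^{\gamma(m,\kappa)}$.

With $x_{k,s}=(A^k)^\top e_s$, define
$$\Upsilon_k=\mathbf I+\sum_{j<k}\sum_{s\in P_j}x_{j,s}x_{j,s}^\top,\qquad \hat\theta_k=\Upsilon_k^{-1}\sum_{j<k}\sum_{s\in P_j}x_{j,s}z_j(s).$$
Write $\|x\|_\Upsilon=(x^\top\Upsilon x)^{1/2}$. The *width* $w_k(s)=\|x_{k,s}\|_{\Upsilon_k^{-1}}$ is the Kalman filter's standard deviation at $s$ [1, Lemma 2]. For a sufficiently large constant $C_0$, set
$$\Lambda=\Big\lceil N\log_2\Big(1+I\sum_{k\le K}\|A^k\|_2^2\Big)\Big\rceil\asymp\log K,$$
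$$\beta=\sqrt N+\sqrt{\Lambda+2(m+1)\log K},\qquad R=C_0\Lambda K^{\gamma(m,\kappa)}.$$
We use a version of the D-UCB with nested confidence sets:
$$\mathcal C_k=\{\theta':\|\theta'\|\le1,\ \|\theta'-\hat\theta_j\|_{\Upsilon_j}\le\beta\ \text{ for all }j\le k\},\qquad \mu_k(s)=\max_{\theta'\in\mathcal C_k}x_{k,s}^\top\theta'.$$
Each $\mu_k(s)$ is the value of a convex program. If $\mathcal C_k$ is empty, the team acts arbitrarily.

> **Algorithm 1: D-UCB with Scouting.** At each step $k$:
>
> **Step 1** (*Ranking*). The $I$ sites with the largest $\mu_k$ are the *leaders*. All sites with $\mu_k(s)\ge\mu_k^{(I)}-R$ are *contenders*.
>
> **Step 2** (*Positioning*). If every contender has width at most 1, call the step *quiet* and occupy the leaders. Otherwise call it *loud* and pick a contender of width above 1. Occupy the leaders, with this contender replacing the lowest of them if it is not one already.
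>
> **Step 3** (*Filtering*). Measure, and update $\Upsilon$, $\hat\theta$ and $\mathcal C$.

A width can be as large as $K^m$. The next result shows that the widths of contenders are far smaller.

**Proposition 1.** *If $\theta\in\mathcal C_K$, then every contender $s$ at every step $k\le K$ satisfies $w_k(s)\lesssim K^{\gamma(m,\kappa)}+\Lambda^m$.*

*Proof:* See Appendix A.

**Theorem 1.** *Let $u=0$ and $\nu=m+1\ge1$, and let $\kappa$ be a recurrence exponent. Algorithm 1 achieves*
$$\mathcal R_K(A)\lesssim\sqrt K\log K+K^{\gamma(m,\kappa)}\log^2K .$$
*Conversely, $\mathcal R_K(A^{[n]})\gtrsim\sqrt K+K^{\gamma(m,1)}$.*

*Proof:* See Appendix B.

The bounds match up to logarithms if $m\le1$ or $\kappa=1$.

### B. Exponential Growth: Periodic Surveys

Let $u\ge1$. We treat each residue class of $k$ modulo $q$ as a separate problem, with matrix $A^q$, horizon $\lceil K/q\rceil$ and an initial state of norm $O(1)$. This preserves the rates in Theorem 2, so we describe the algorithm for $q=1$.

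If $\chi_1>\chi_2$, then $\zeta_1$ is real and simple, and it is positive by the choice of $q$. Hence
$$\phi_k=\rho^ka+\psi_k,\tag{1}$$
where $a$ is the spectral projection of $\theta$ for the eigenvalue $\rho$.

A *survey* starting at step $j$ lasts $N^2$ steps, and its $s$-th block of $N$ steps is reserved for measuring site $s$. Let $\Gamma$ be the companion matrix of the minimal polynomial of $A$. A window of consecutive values of $\phi_k(s)$ is multiplied by $\Gamma$ at each step. Applying powers and spectral projections of $\Gamma$ to the measured window gives the following estimates for $j\le k\le K$, each with a centered Gaussian error:

- $\hat\phi_{k|j}(s)$ for $\phi_k(s)$, with standard deviation $O(K^N\rho^{k-j})$;
- $\hat a_j(s)$ for $\rho^ja(s)$, with standard deviation $O(1)$, if $\chi_1>\chi_2$;
- $\hat\psi_{k|j}(s)$ for $\psi_k(s)$, with standard deviation $O(K^{\nu-1})$, if $u=1$ and $\nu\ge1$.

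The parameters are as follows, with $C_0$ sufficiently large.

| Case | Period $\tau$ | Deadline $t$ | Threshold $L$ | Score at step $k$ |
|---|---|---|---|---|
| (a) $u=1,\nu=0$ | $N^2$ | $K$ | $C_0\sqrt K$ | not needed |
| (b) $u=1,\nu\ge1$ | $\lfloor\frac{\log K}{4\chi_1}\rfloor$ | $K$ | $C_0(\sqrt K+K^{\nu-1})$ | mean of $\hat\psi_{k\mid j}$ over past surveys |
| (c) $u\ge2$ | $N^2$ | $\lceil\frac{\chi_1K}{\chi_1+\chi_2}\rceil$ | $C_0K^Ne^{\chi_2t}$ | $\hat\phi_{k\mid j}$ from the last survey |

> **Algorithm 2: Periodic Surveys.** Initially the set $\mathcal U$ of undecided sites is $\mathcal S$. An accepted site keeps one agent permanently. The other $I'$ agents stay in $\mathcal U$. Once $I'\in\{0,|\mathcal U|\}$, all positions are final.
>
> **Step 1** (*Surveying*). At each step $j=1,1+\tau,1+2\tau,\dots$ with $j\le t$, start a survey of $\mathcal U$.
>
> **Step 2** (*Deciding*). After the survey, rank $\hat a_j$ over $\mathcal U$. Accept $s$ if $\hat a_j(s)>\hat a_j^{(I'+1)}+3L$. Reject $s$ if $\hat a_j(s)<\hat a_j^{(I')}-3L$. Remove these sites from $\mathcal U$. Skip this step if $\chi_1=\chi_2$.
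>
> **Step 3** (*Tracking*). Outside surveys, occupy the $I'$ undecided sites with the highest scores.

**Theorem 2.** *The following upper bounds are achieved by Algorithm 2.*

*(a) If $u=1$ and $\nu=0$, then $\mathcal R_K(A)\lesssim\sqrt K\lesssim\mathcal R_K(A^{[n]})$.*

*(b) If $u=1$ and $\nu\ge1$, then $\mathcal R_K(A)\lesssim K^\nu/\log K\lesssim\mathcal R_K(A^{[n]})$.*

*(c) If $u\ge2$ and $H=\chi_1\chi_2/(\chi_1+\chi_2)$, then for some constant $C$,*
$$\mathcal R_K(A)\le K^Ce^{HK},\qquad \mathcal R_K(A^{[n]})\ge K^{-C}e^{HK}.$$
*If $A$ has an eigenvalue $\rho e^{\mathrm i\omega}$ with $\omega/2\pi$ a Liouville number, the last inequality is asserted only for infinitely many $K$.*

*Proof:* See Appendix C.

### C. The Boundary of Sub-Linear Regret

**Corollary 1.** *Suppose that the entries of $A$ are all non-negative or all algebraic. Then $\mathcal R_K(A^{[n]})=o(K)$ if and only if*
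$$(u=0\text{ and }\nu\le3)\qquad\text{or}\qquad(u=1\text{ and }\nu\le1).$$

*Proof:* See Appendix D.

The hypothesis on the entries is used only when $u=0$ and $\nu=3$. The next theorem shows that it cannot be dropped, and that the dependence on $\kappa$ in Theorem 1 is real.

**Theorem 3.** *Fix $I$.*

*(i) For all $m\ge2$ and $d\ge1$, some matrix with $u=0$ and $\nu=m+1$ has minimax regret $\widetilde\Theta(K^{\gamma(m,1/d)})$.*

*(ii) Some real matrix with $u=0$ and $\nu=3$ has minimax regret $\gtrsim K(\log K)^{1/5}$ for infinitely many $K$.*

*Proof:* See Appendix E.

Quadratically growing fields thus realize each of the exponents $2/3,\ 6/7,\ 10/11,\dots$.

Both algorithms use the horizon, whereas the algorithm of [1] does not. This is unavoidable. A related effect is known for rested bandits with drift [12].

**Proposition 2.** *Consider any policy for $A^{[n]}$ that does not depend on $K$. If $u=0$, $\nu=m+1\ge3$ and $b<m-1$, then for some $\theta$ its expected regret is not $O(K^b)$. If $\chi_1>\chi_2>0$ and $b<\chi_2$, then for some $\theta$ it is not $O(e^{bK})$.*

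*Proof:* See Appendix F.

## IV. Examples

Consider $n$ separate regions with the same dynamics $A$. Let $J_\nu$ be the Jordan block of size $\nu$ with eigenvalue one. It describes a cascade in which each level accumulates at a rate equal to the level before it. The rates below follow from Theorems 1 and 2.

| $A$ | Size of the field | $\mathcal R_K(A^{[n]})$ |
|---|---|---|
| $J_2$ | $K$ | $\widetilde\Theta(\sqrt K)$ |
| $J_3$ | $K^2$ | $\widetilde\Theta(K^{2/3})$ |
| $J_4$ | $K^3$ | $\widetilde\Theta(K^{6/5})$ |
| $(2)$ | $2^K$ | $\Theta(\sqrt K)$ |
| $\operatorname{diag}(1,2)$ | $2^K$ | $\Theta(K/\log K)$ |
| $\operatorname{diag}(2,4)$ | $4^K$ | $2^{2K/3+O(\log K)}$ |

The size of the field is evidently a poor guide to the difficulty. For $J_3$, Proposition 2 shows that no horizon-free policy achieves any exponent below one.

These six lower bounds also hold when the field must be non-negative, as in [1]. The vectors $x,y$ in the proofs can be taken to be coordinate vectors, and the negated copies can then be set to zero.

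## V. Conclusion

A field need not be bounded to be tracked. For non-negative or rational dynamics, sub-linear regret is guaranteed under growth that is at most quadratic, and under one exponential rate over a bounded background. In every other case it fails once the environment has enough separate regions. We have not determined the exact logarithmic factors in Theorem 1 or the polynomial factor in Theorem 2(c). A single region can also be easier than its spectrum suggests, and its exact regret remains open.

## VI. Appendix

We begin with two tools for the lower bounds.

**Lemma 1.** *If $A$ has a Jordan block of size greater than $l$ with eigenvalue $\lambda$, then some real unit vector $x$ satisfies $\|A^kx\|\asymp(|k|+1)^l|\lambda|^k$ for all $k\in\mathbb Z$.*

*Proof:* A generalized eigenvector $v$ of order $l+1$ has this growth, and it can be chosen real if $\lambda$ is real. Otherwise take $x=\operatorname{Re}v$. Then $A^kx=\operatorname{Re}A^kv$ and $A^kv=2\Pi_\lambda A^kx$, where $\Pi_\lambda$ is the spectral projection. So the two norms are comparable. ∎

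Given a finite set $X$ of vectors and a vector $y$, put
$$f_k=\max_{x\in X}\|A^kx\|,\qquad h_k=\|A^ky\|.$$
Except in Appendix E, $X=\{x\}$. Define an initial state $\theta_c$ for $A^{[n]}$, where $n\ge2I|X|+2$, as follows. For each $x\in X$, start $I$ regions at $x$ and $I$ regions at $-x$. Start two *remote* regions at $cy$ and $-cy$, and all other regions at zero. We always choose the vectors so that $\|\theta_c\|\le1$.

**Lemma 2.** *Let $0\le c<c'$ and $0\le t<T\le K$, and suppose that $g_k:=f_k-ch_k\ge0$ for $1\le k\le T$. Fix a policy, with expected regrets $\mathcal R_c$ and $\mathcal R_{c'}$ under $\theta_c$ and $\theta_{c'}$. Let $p_k$ be the probability under $\theta_c$ of a remote visit at step $k$. Let $E$ be the event of no remote visit in $(t,T]$. Then*
$$\sum_{k\le T}p_kg_k\le\mathcal R_c.\tag{2}$$
*In particular, $\mathbb P_c(E)\ge\frac12$ if $\mathcal R_c<\frac12\min_{t<k\le T}g_k$. Whenever $\mathbb P_c(E)\ge\frac12$,*
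$$\mathcal R_{c'}\ge\tfrac14e^{-D}\sum_{t<k\le T}(c'h_k-f_k)_+,\qquad D=I(c'-c)^2\sum_{k\le t}p_kh_k^2.\tag{3}$$

*Proof:* The largest non-remote value is $f_k$, and at least $I$ sites attain it. The largest remote value under $\theta_c$ is $ch_k$. So a remote visit costs at least $g_k$ under $\theta_c$, which gives (2). Under $\theta_{c'}$, a step without a remote visit costs at least $(c'h_k-f_k)_+$.

Stop the history just before the first remote measurement after step $t$, or at $T$ if there is none. The stopped history determines $E$. Only remote measurements distinguish the two states. By the chain rule, the Kullback–Leibler divergence between the two stopped laws is at most $D/2$. Data processing gives
$$D/2\ge\mathbb P_c(E)\log\big(1/\mathbb P_{c'}(E)\big)-\log2 .$$
Hence $\mathbb P_{c'}(E)\ge e^{-D}/4$, and (3) follows. ∎

Below, $\mathcal R$ denotes the worst-case expected regret of an arbitrary policy. If $c'-c=2\epsilon$, then (2) gives
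$$D\le4I\epsilon^2\,\mathcal R\,\max_{k\le t}h_k^2/g_k.\tag{4}$$

### A. Proof of Proposition 1

The identity component of $\mathbb G$ is the image of a subspace $\mathfrak g\subseteq\mathbb R^p$ of some dimension $d\ge0$. Near zero, $\mathbb G$ coincides with $\mathfrak g$. Fix linear coordinates on $\mathfrak g$, and let $[-\epsilon,\epsilon]^d$ denote a cube in these coordinates.

**Lemma 3.** *There is an integer $M$, depending only on $A$, with the following property. Let*
$$\Psi(\sigma,\alpha)=\sum_{a=1}^pQ_a(\sigma)e^{\mathrm i\alpha_a},\qquad\alpha\in\mathfrak g,$$
*where the $Q_a$ are polynomials of degree at most $m$. For $t>0$ and $\epsilon\le1$, cut $[0,t]\times[-\epsilon,\epsilon]^d$ into cells by dividing each side into $M$ equal parts. If $|\Psi|\le1$ at some point of every cell, then $|\Psi(k,0)|\lesssim(k/t)^m$ for all $k\ge t$.*

*Proof:* Rescale the box to the unit cube. Along each coordinate line, $\Psi$ solves a monic linear differential equation with constant coefficients. Its order and coefficients are bounded independently of $t$ and $\epsilon$.

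Solutions $v$ of such equations satisfy $\sup_{[0,1]}|v'|\le C\sup_{[0,1]}|v|$. Indeed, the ratio of the two suprema is continuous on the compact set of bounded coefficients and unit initial data.

So $\Psi$ varies by at most $C(d+1)\sup|\Psi|/M$ within a cell. For $M\ge2C(d+1)$, this gives $\sup|\Psi|\le2$ on the box. The polynomial $\Psi(\cdot,0)$ is therefore bounded by 2 on $[0,t]$, and Lagrange interpolation gives the claim. ∎

*Loud steps are rare.* Let $\bar w_k=\max_{s\in P_k}w_k(s)$. Since $\det\Upsilon_{k+1}\ge(1+\bar w_k^2)\det\Upsilon_k$,
$$\sum_{k\le K}\min\{1,\bar w_k^2\}\le\log_2\det\Upsilon_{K+1}\le\Lambda.\tag{5}$$
Thus at most $\Lambda$ steps are loud. Also, $\theta\in\mathcal C_K$ implies
$$\phi_k(s)\le\mu_k(s)\le\phi_k(s)+2\beta w_k(s).\tag{6}$$
At a quiet step $j$, applying (6) to the leaders gives $\phi_j^{(I)}\ge\mu_j^{(I)}-2\beta$.

*Choosing earlier steps.* Let $s$ be a contender at step $k$, and write $\gamma=\gamma(m,\kappa)$. Always $w_k(s)\lesssim k^m$. We may therefore assume that $m\ge1$ and $k\ge C_1\Lambda$, for a large constant $C_1$. Put
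$$t=\min\{k/2,\ K^{m/(2m-\kappa)}\}.$$
Then $t\ge C_1\Lambda/2$, $t^{m-\kappa}\le K^\gamma$ and $(k/t)^m\lesssim K^\gamma$.

Each of the $M$ equal parts of $[0,t]$ contains $\ell=\lfloor t/(4M\Lambda)\rfloor$ consecutive quiet steps. Their phases $j\omega$ are $\delta(\ell)$-dense in $\mathbb G$, by translation invariance. Let $\epsilon$ be a sufficiently large constant multiple of $M\delta(\ell)$. Then $\epsilon\lesssim(\Lambda/t)^\kappa$, and $\epsilon\le1$ if $C_1$ is large. Every cell in Lemma 3 now contains a point $(j,\alpha_j)$ such that $j$ is quiet and $j\omega=k\omega+\alpha_j$ in $\mathbb G$.

*The site was a contender at these steps.* The Jordan form gives $A^j=j^mB(j\omega)+O(j^{m-1})$ for a Lipschitz matrix function $B$. For the chosen $j$, it follows that
$$\|A^j-(j/k)^mA^k\|\le e,\qquad\text{where } e\lesssim t^m\epsilon+t^{m-1}\lesssim\Lambda K^\gamma .$$
These constants do not depend on $C_0$. We may thus choose $C_0$ so that $R/2\ge2e+2\beta$.

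Let $\theta'\in\mathcal C_k$ attain $\mu_k(s)$, and put $\phi'_j=A^j\theta'$. Then $\phi'_k(s)\ge\mu_k^{(I)}-R\ge\phi_k^{(I)}-R$. Order statistics are positively homogeneous and 1-Lipschitz in the maximum norm. Using $\mathcal C_k\subseteq\mathcal C_j$ and $(j/k)^m\le\frac12$, we obtain
$$\begin{aligned}\mu_j(s)\ge\phi'_j(s)&\ge(j/k)^m\big(\phi_k^{(I)}-R\big)-e\\&\ge\phi_j^{(I)}-R/2-2e\ \ge\ \mu_j^{(I)}-R .\end{aligned}$$
So $s$ was a contender at the quiet step $j$, and hence $w_j(s)\le1$.

*Extrapolating.* Choose $\xi$ with $\|\xi\|_{\Upsilon_k}=1$ and $x_{k,s}^\top\xi=w_k(s)$. Since $\mathbf I\preceq\Upsilon_j\preceq\Upsilon_k$, we have $\|\xi\|_2\le1$ and $|x_{j,s}^\top\xi|\le1$ for every chosen $j$.

The eigenvalues inside the unit circle contribute $O(1)$ to $A^j\xi$. Hence there is a function $\Psi$ as in Lemma 3 with
$$x_{j,s}^\top\xi=\Psi(j,\alpha_j)+O(1),\qquad w_k(s)=\Psi(k,0)+O(1).$$
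Lemma 3 gives $w_k(s)\lesssim(k/t)^m\lesssim K^\gamma$. ∎

### B. Proof of Theorem 1

*Upper bound.* By [5, Theorem 2], with probability at least $1-\delta_0$, for all $k$,
$$\|\hat\theta_k-\theta\|_{\Upsilon_k}\le\|\theta\|_2+\sqrt{\log\det\Upsilon_k+2\log(1/\delta_0)} .$$
Thus $\theta\notin\mathcal C_K$ has probability at most $K^{-m-1}$, and this event contributes $O(1)$ to the expected regret. On its complement, (6) and Step 2 give
$$r_k\le2\beta I\bar w_k+R\cdot\mathbf 1\{k\text{ is loud}\}.$$
By (5) and the Cauchy–Schwarz inequality, the quiet steps contribute at most $2\beta I\sqrt{K\Lambda}\lesssim\sqrt K\log K$. Every occupied site is a contender. By Proposition 1, the loud steps therefore contribute $O(\Lambda(R+\beta K^\gamma+\beta\Lambda^m))$. This proves the upper bound.

*The lower bound $\sqrt K$.* By Lemma 1, take a unit vector $y$ with $h_k\asymp1$. Let $x=y/2$ and $c,c'=\frac12\mp K^{-1/2}$. The divergence between the laws of the full histories is $O(1)$. By data processing, at each step either $p_k>\frac12$, or the probability under $\theta_{c'}$ of no remote visit is $\gtrsim1$. Each step thus adds $\gtrsim K^{-1/2}$ to $\mathcal R_c+\mathcal R_{c'}$.

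*The lower bound $K^{\gamma(m,1)}$.* Only $m\ge2$ needs proof. Take unit vectors with $f_k\asymp k^{m-1}$ and $h_k\asymp k^m$. Let $c_0=\min_{1\le k\le K}f_k/h_k$, attained at $T$. Then $c_0\asymp1/K$ and $T\asymp K$. Put
$$t=\lfloor K^{m/(2m-1)}\rfloor,\qquad\epsilon=t^{-m}=o(c_0),\qquad c,c'=c_0\mp\epsilon .$$
We have $g_k\ge f_k/2$ for $k\le\eta K$, and $g_k\ge\epsilon h_k$ for all $k\le K$. Since $\epsilon K^m\asymp t^{m-1}$, it follows that $g_k\gtrsim t^{m-1}$ on $(t,T]$.

Suppose that $\mathcal R\le\eta t^{m-1}$. Then $\mathbb P_c(E)\ge\frac12$, and (4) gives $D\lesssim t^{-2m}t^{m-1}t^{m+1}=1$. By (3), $\mathcal R\gtrsim\epsilon h_T\asymp t^{m-1}$. In all cases, therefore, $\mathcal R\gtrsim t^{m-1}\asymp K^{\gamma(m,1)}$. ∎

### C. Proof of Theorem 2

*Upper bounds.* Attach a noise variable to every pair $(k,s)$, whether measured or not. A site that is still undecided has been measured in every completed survey. Its estimation errors are therefore fixed linear functions of these variables. The expected maximum of these errors over the sites is bounded by a constant times their largest standard deviation. Put $t'=\min\{K,t+N^2\}$.

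First let $\chi_1>\chi_2$. The event that some $\hat a_j(s)$ errs by more than $L$ has probability at most $2NKe^{-\eta L^2}$. The regret is always $O(K\rho^K)$, and $L\ge C_0\sqrt K$. For large $C_0$, this event contributes $O(1)$, so we work on its complement.

The remainder $\|\psi_k\|$ in (1) decays exponentially in case (a). It is $O(K^{\nu-1})$ in case (b) and $O(K^Ne^{\chi_2k})$ in case (c). In each case,
$$L\rho^{k-j}\ge2\|\psi_k\|\qquad\text{for } j\le t\text{ and }j\le k\le K .$$
Hence $\hat a_j(s)-\hat a_j(s')>3L$ implies $\phi_k(s)>\phi_k(s')$ for all $k\in[j,K]$. By induction over the surveys, at every step some optimal set consists of the accepted sites and $I'$ undecided ones. In particular, no regret is incurred once the positions are final.

The sites left undecided by the survey at $j$ have estimates within $6L$ of each other, so they satisfy $\rho^j|a(s)-a(s')|\le8L$. It follows that $\rho^k|a(s)-a(s')|\lesssim L\rho^\tau$ whenever $s,s'$ are undecided at a step $k\le t'$ and the positions are not final. This also holds during the first survey, because $\|a\|=O(1)$.

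Let $\Delta_k$ be the largest such difference at step $k$, or zero if the positions are final. Summing a geometric series for each pair of sites gives
$$\sum_{k\le t'}\Delta_k\lesssim L\rho^\tau,\qquad\text{and also}\qquad r_k\le I\Delta_k+2I\|\psi_k\|.\tag{7}$$

In case (a), (7) gives regret $O(\sqrt K)$.

In case (b), $L\rho^\tau\le LK^{1/4}=o(K^\nu/\log K)$. There are $O(K/\tau)$ survey steps, and their $\psi$-terms in (7) total $O(K^\nu/\log K)$. At any other step, $r_k$ is at most $I\Delta_k$ plus $2I$ times the largest score error. After $l$ surveys, that error has expectation $O(K^{\nu-1}/\sqrt l)$. These terms total
$$O\Big(\tau\sum_{l\le K/\tau+1}K^{\nu-1}/\sqrt l\Big)=O\big(K^{\nu-1}\sqrt{K\tau}\big)=o(K^\nu/\log K).$$

In case (c), the regret up to $t'$ is $O(K^{N+1}e^{\chi_2t})$ by (7). If $\chi_1=\chi_2$, the same bound follows from the size of the field. After $t'$, $r_k$ is at most $2I$ times the largest score error, whose expectation is $O(K^N\rho^{K-t})$. Finally, $e^{\chi_2t}\asymp\rho^{K-t}\asymp e^{HK}$.

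*Lower bound (a).* Take a unit vector $y$ with $h_k\asymp\rho^k$. Let $x=y/2$, $c,c'=\frac12\mp\rho^{-K/2}$ and $T=K$. Then $g_k=\rho^{-K/2}h_k$.

Let $t$ be the largest integer with $4I\sum_{k\le t}g_k^2\le\chi_1K/4$. Then $t<K$ and $D\le\chi_1K/4$. For $k>t$ we have $g_k^2\gtrsim\sum_{j\le k}g_j^2\gtrsim K$. By Lemma 2, either $\mathcal R\gtrsim\sqrt K$ or $\mathcal R\gtrsim\rho^{-K/4}\rho^{K/2}$.

*Lower bound (b).* Take unit vectors with $f_k\asymp k^{\nu-1}$ and $h_k\asymp\rho^k$, and let $c=0$. The interval $(K/2,K]$ contains $\gtrsim K/\log K$ disjoint windows of length $\lceil(\nu/\chi_1)\log K\rceil$.

Suppose that $\mathcal R\le\eta K^\nu/\log K$. By (2), some window $(t,T]$ has $\sum p_k\le\frac12$. Take $c'=\rho^{-t}$. Then $D=O(1)$ and $c'h_T-f_T\gtrsim K^\nu$. So (3) gives $\mathcal R\gtrsim K^\nu$, a contradiction.

*Lower bound (c) for $\chi_1>\chi_2$.* Take unit vectors with $f_k\asymp e^{\chi_2k}$ and $h_k\asymp\rho^k$. The minimum $c_0$ of $f_k/h_k$ over $1\le k\le K$ is attained at some $T=K-O(1)$. Put
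$$t=\Big\lceil\frac{\chi_1K}{\chi_1+\chi_2}\Big\rceil,\qquad\epsilon=\rho^{-t},\qquad c,c'=c_0\mp\epsilon .$$
Here $\epsilon/c_0\asymp\exp(-K\chi_2^2/(\chi_1+\chi_2))\to0$, and $D=O(1)$. We have $g_k\ge f_k/2$ except within $O(1)$ steps of $K$, and always $g_k\ge\epsilon h_k$. Hence $g_k\gtrsim e^{HK}$ on $(t,T]$. Also $c'h_T-f_T=\epsilon h_T\gtrsim e^{HK}$. Lemma 2 gives $\mathcal R\gtrsim e^{HK}$.

*Lower bound (c) for $\chi_1=\chi_2$.* It suffices to find a constant $c_0>0$ and vectors $x,y$ of small norm such that
$$h_k\asymp\rho^k/K,\qquad f_K=c_0h_K,\qquad f_k/h_k-c_0\gtrsim K^{-C}\quad(1\le k<K).\tag{8}$$
Indeed, take $T=K$, $t=\lfloor K/2\rfloor$ and $c,c'=c_0\mp\rho^{-t}$. Then $D=O(1)$, and Lemma 2 gives $\mathcal R\gtrsim K^{-C-1}\rho^{K/2}$. By the definition of $q$, one of the following two cases occurs.

*Case 1: some eigenvalue of modulus $\rho$ has a Jordan block of size at least two.* Choose $x_0,y_0$ by Lemma 1, with $l=1$ and $l=0$. The ratio $\|A^jx_0\|/\|A^jy_0\|$ tends to infinity as $|j|\to\infty$. Let $c_0$ be its minimum over $\mathbb Z$, and let $j_0$ be the least minimizer. For all $j<j_0$, the ratio exceeds $c_0$ by a fixed positive amount. Applying $(\eta/K)\rho^KA^{j_0-K}$ to $x_0$ and $y_0$ gives vectors of norm $O(\eta)$ that satisfy (8).

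*Case 2: $Av=\rho e^{\mathrm i\omega}v$ with $v\ne0$ and $\omega/2\pi$ irrational.* The function $F(\alpha)=\|\operatorname{Re}(e^{\mathrm i\alpha}v)\|$ is positive, since $v$ and $\bar v$ are independent. Choose $\varphi$ so that $\operatorname{Im}(e^{\mathrm i\varphi}v_s\bar v_{s'})\ne0$ whenever $v_sv_{s'}\ne0$, and put $G(\alpha)=F(\alpha+\varphi)/F(\alpha)$.

The circle splits into finitely many arcs, on each of which $|G'|=|\operatorname{Im}(e^{\mathrm i\varphi}v_s\bar v_{s'})|/F^2$ for some such pair $s,s'$. So $G$ attains its minimum $c_0$ on a finite set $Z$, and $G-c_0\gtrsim\operatorname{dist}(\cdot,Z)$. Suppose that
$$\operatorname{dist}(j\omega,2\pi\mathbb Z)>|Z|K^{-C}\qquad\text{for }1\le j\le|Z|K.\tag{9}$$
Then some $z\in Z$ satisfies $\operatorname{dist}(z-j\omega,Z)>K^{-C}$ for all $1\le j\le K$. Otherwise each $z$ has a successor in $Z$ within $K^{-C}$ of some $z-j\omega$, and summing around a cycle of successors contradicts (9). For this $z$, the vectors
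$$y=\tfrac\eta K\operatorname{Re}\big(e^{\mathrm i(z-K\omega)}v\big),\qquad x=\tfrac\eta K\operatorname{Re}\big(e^{\mathrm i(z-K\omega+\varphi)}v\big)$$
have $f_k/h_k=G(z-(K-k)\omega)$, so they satisfy (8).

If $\omega/2\pi$ is not a Liouville number, (9) holds for some $C$ and all large $K$. In general, each continued-fraction denominator $b$ of $\omega/2\pi$ satisfies $\operatorname{dist}(j\omega,2\pi\mathbb Z)\ge\pi/b$ for $1\le j<b$. Hence (9) holds with $C=2$ and $K=\lfloor(b-1)/|Z|\rfloor$ for every large such $b$. ∎

### D. Proof of Corollary 1

If $u=\nu=0$, every policy has bounded regret. We have $\gamma(1,0)=\frac12$, and $\gamma(m,1)\ge\frac65$ for $m\ge3$. So Theorems 1 and 2 settle every case except $u=0$, $\nu=3$. In that case any positive recurrence exponent suffices, because $\gamma(2,\kappa)<1$ for $\kappa>0$. Remark 1 covers non-negative matrices.

For algebraic entries we use Baker's theorem [13]. Since the $e^{\mathrm i\omega_a}$ are algebraic, there is a constant $C$ such that, for every $l\in\mathbb Z^p$, the number $|e^{\mathrm i\langle l,\omega\rangle}-1|$ is either zero or at least $(2+\|l\|)^{-C}$.

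Let $F\ge0$ be a rescaled smooth bump on the torus, supported in the $\epsilon$-ball about a point of $\mathbb G$ and equal to one on the $\epsilon/2$-ball. Its Haar average over $\mathbb G$ is $\gtrsim\epsilon^p$. Its Fourier coefficients satisfy $\sum_l|\hat F(l)|(2+\|l\|)^C\lesssim\epsilon^{-C'}$ for some $C'$.

Summing a geometric series for each character shows that the average of $F$ over $\omega,\dots,\ell\omega$ differs from its Haar average by $O(\epsilon^{-C'}/\ell)$. The orbit therefore meets the ball once $\ell$ exceeds a constant times $\epsilon^{-C'-p}$. Thus $\kappa=1/(C'+p)$ is a recurrence exponent. ∎

### E. Proof of Theorem 3

Given $\omega\in\mathbb R^d$, consider the linear recurrence with characteristic polynomial
$$\Big[(z-1)\prod_{a=1}^d(z^2-2z\cos\omega_a+1)\Big]^{m+1}.$$
Let $A$ advance the weighted windows $(v_k,\sigma v_{k+1},\sigma^2v_{k+2},\dots)$ of its solutions, where $\sigma=2^{-m}/3$. Then $u=0$ and $\nu=m+1$ for the frequencies chosen below.

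Put $h_k=(k+1)^m/3$. If a solution satisfies $h_k\le v_k\le3h_k$ for all $k\ge0$, then its window at step $k$ has norm exactly $v_k$, and $v_0\le1$. This applies to $h_k$, to $h_k(2\pm\sin((T-k)\omega_a))$ and to $h_k(2-\cos((T-k)\omega_a))$. We work with $A^{[n]}$ for $n=4dI+2$.

*(i)* Choose $\omega$ badly approximable, meaning that $\operatorname{dist}(j\omega,2\pi\mathbb Z^d)\gtrsim j^{-1/d}$ for all $j\ge1$. Such vectors exist, and by transference their first $\ell$ multiples are $O(\ell^{-1/d})$-dense in the torus [14, Chapters I and V]. Theorem 1 with $\kappa=1/d$ gives the upper bound.

The points $2T\omega$, $1\le T\le K$, are separated by $\gtrsim K^{-1/d}$. For each $k\le K$ and $r>0$, at most $O(Kr^d)$ values $T\ne k$ therefore have $2T\omega$ within $r$ of $2k\omega$. Take $r=\eta(k\log K)^{-1/d}$ and sum over $k$. Fewer than $K/4$ values of $T$ are excluded, so some $T\in[K/2,K]$ satisfies
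$$S_k:=\max_a|\sin((T-k)\omega_a)|\gtrsim k^{-1/d}/\log K\qquad(1\le k<T).$$
Use $f_k=h_k(2+S_k)$, $t=\lfloor K^{m/(2m-1/d)}\rfloor$, $\epsilon=t^{-m}$ and $c,c'=2\mp\epsilon$. Then $g_k\gtrsim k^{m-1/d}/\log K$ for $k<T$, and $g_T=\epsilon h_T\asymp t^{m-1/d}$.

If $\mathcal R\le\eta t^{m-1/d}/\log K$, then $\mathbb P_c(E)\ge\frac12$ and (4) gives $D=O(1)$. Then (3) gives $\mathcal R\gtrsim t^{m-1/d}$, a contradiction. Hence $\mathcal R\gtrsim K^{\gamma(m,1/d)}/\log K$.

*(ii)* Take $m=2$ and $d=1$. Choose $\omega$ so that infinitely many reduced fractions $a/b$ satisfy $0<|\omega'|\le\exp(-e^b)$, where $\omega'=\omega-2\pi a/b$. For each of them, put $K=T=\lfloor\pi/(b|\omega'|)\rfloor$. Then $b=O(\log\log K)$.

For $0\le j\le K$, the distance from $j\omega$ to $2\pi\mathbb Z$ equals $j|\omega'|$ if $b$ divides $j$, and is at least $\pi/b$ otherwise. In both cases it is at least $j/(bK)$. Set
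$$W=(\log K)^{1/5},\qquad\epsilon=W/K,\qquad t=\lceil b\sqrt{WK}\rceil,$$
and use $f_k=h_k(2-\cos((K-k)\omega))$ and $c,c'=1\mp\epsilon$. Then
$$g_k\gtrsim k^2\big(\epsilon+(K-k)^2/(bK)^2\big),$$
which is $\gtrsim WK$ on $(t,K]$.

Suppose that $\mathcal R\le\eta WK$. Then $\mathbb P_c(E)\ge\frac12$, and (4) gives
$$D\lesssim\epsilon^2\cdot WK\cdot b^2t^2\lesssim b^4W^4=o(\log K).$$
There are at least $\sqrt K/\pi$ multiples $j$ of $b$ in $[0,bK\sqrt\epsilon/\pi]$. Each has $1-\cos j\omega\le\epsilon/2$, so that $c'h_k-f_k\gtrsim K$ at $k=K-j$. Now (3) gives $\mathcal R\ge K^{3/2-o(1)}$, a contradiction. ∎

### F. Proof of Proposition 2

Take unit vectors with $f_k\asymp k^{m-1}$ and $h_k\asymp k^m$ in the first case. In the second, take $f_k\asymp e^{\chi_2k}$ and $h_k\asymp e^{\chi_1k}$. Let $c=0$ and $c'=1$.

Suppose that the stated bound holds under $\theta_0$. Applying (2) on dyadic blocks in the first case, and term by term in the second, gives $\sum_kp_k<\infty$. Fix $t$ with $\sum_{k>t}p_k\le\frac12$. Then $D$ does not depend on $K$. By (3) with $T=K$, the regret under $\theta_1$ is at least a fixed positive multiple of $h_K-f_K$ for all large $K$. The stated bound therefore fails under $\theta_1$. ∎
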